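# The Law of Slow Deterioration for the Random Feature Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number $m$ of random features is close to the sample size $n$, gradient descent first finds a good predictor and then slowly ruins it. We determine the exact asymptotics of this process. The results hold for ReLU and general non-polynomial activations, and for noisy or noiseless labels with no structural assumption on the target, whenever the effective input dimension is at least a small power of $n$. At $m=n$, the squared test error grows like an explicit constant times $\sqrt t$ from time $n^{1+\varepsilon}$ up to times of order $n^3$. It then stops concentrating and follows a universal random curve. Its final value, the height of the double descent peak, has an inverse chi-square law. We obtain the error curve throughout the window $|m-n|\le n^{1-\varepsilon}$. No Gaussian equivalence is assumed.

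## 1. Introduction

A random feature model with $m$ parameters, trained on $n$ samples, has its double descent peak where $\gamma=m/n$ is close to $1$. Ma, Wu and E (2020) pointed out that gradient descent needs a very long time to climb this peak. The small eigenvalues of the Gram matrix create the large error, and they also govern the slowest modes of the dynamics. They called this **slow deterioration**.

In their experiments the error curves stayed below a multiple of $\sqrt t$, and the smallest eigenvalue was close to $c_{n,d}(1-\sqrt\gamma)^2$ for an unidentified constant $c_{n,d}$. Their theorems are upper bounds. The $\sqrt t$ in those bounds controls the $L^2$ norm of the error, so it allows the squared error to grow linearly. This leaves open how fast the error really grows, for how long, and how high it gets.

We answer all three questions. Let $K$ be the $n\times n$ matrix of the infinite-width kernel on the training set, let $\mathbf y$ be the vector of labels, and put $\mathcal E=\mathbf y^TK^{-1}\mathbf y/\operatorname{tr}K^{-1}$. At $m=n$, the squared test error satisfies
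$$
R(t)\simeq\frac{4-2\sqrt2}{\sqrt\pi}\;\mathcal E\,\sqrt{\frac{t}{\operatorname{tr}K^{-1}}}\qquad\text{for } n^{1+\varepsilon}\le t\ll n^3 .
$$
At times of order $n^3$ the rescaled error converges to a random process. For every fixed value of $m-n$, the minimum-norm solution satisfies
$$
\frac{R(\infty)}{n\mathcal E}\ \Longrightarrow\ \frac1{\chi^2_{|m-n|+1}} .
$$
Theorem 3 gives the whole curve, on both sides of the threshold. The activation, the data distribution, the target and the noise enter only through $\mathcal E$ and $\operatorname{tr}K^{-1}$.

The reason is that the late dynamics is nearly invariant under compression. We delete most of the features and project the data space onto the orthogonal complement of the deleted columns. This gives a smaller regression problem with the same $m-n$ and, after rescaling, almost the same slow modes. Under repeated compression the remaining features become Gaussian. A separate argument, which uses the independence of the samples, shows that at late times the test error is proportional to the squared norm of the parameters.

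## 2. Related work

Double descent was described by Advani and Saxe (2017) and Belkin et al. (2019). Precise risk formulas for random feature ridge regression were proved by Mei and Montanari (2022) in the proportional regime and by Hu, Lu and Misiakiewicz (2024) in polynomial regimes. Defilippis, Loureiro and Misiakiewicz (2024) gave dimension-free formulas under a concentration hypothesis. These deterministic formulas diverge at the ridgeless threshold, so they do not give the height of the peak. Holzmüller (2021) proved a general lower bound on the expected risk there when the labels are noisy.

For the dynamics, Bodin and Macris (2021) computed the error curve in the proportional regime at fixed rescaled time, assuming concentration and Gaussian equivalence. Cheng (2026) proved risk formulas for spectral filters in linear regression, including gradient flow, at the scale of the bulk of the spectrum. In our units both concern times of order $n$.

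The role of the Marchenko–Pastur edge in late overfitting goes back to work on the linear perceptron (Krogh and Hertz, 1992; Advani and Saxe, 2017). Late-time growth and scaling functions near interpolation were recently studied by Yang, Miao and Bordelon (2026) and in arXiv:2612.38108. The shape of the deterministic part of our answer is therefore the expected one. To our knowledge, it had not been proved for nonlinear features on these time scales, and neither had the random regime that ends it.

Known lower bounds on the smallest eigenvalue, such as those of Nguyen, Mondelli and Montúfar (2021) and Wang and Zhu (2021), take $m$ much larger than $n$. The local laws of Fan, Ma, Paquette and Wang (2026) hold on domains bounded away from zero. The Gaussian hard edge was analyzed by Edelman (1988) and Ramírez and Rider (2009).

Our proof borrows several ideas. Sampling and projecting columns is the method of Tao and Vu (2010) for matrices with independent entries. Lemma 6 uses the barrier method of Batson, Spielman and Srivastava (2012), in the random form of Srivastava and Vershynin (2013), with a regularization step inspired by Chafaï and Tikhomirov (2018). The split into low and high polynomial degrees follows Mei, Misiakiewicz and Montanari (2022). The resolvent computation in Section A.5 is standard; see Bai and Zhou (2008).

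## 3. The model near $\gamma=1$

Let $(x_i,y_i)_{i\le n}$ be i.i.d. samples, and let $(b_j)_{j\le m}$ be i.i.d. weights independent of them. Put $\Phi_{ij}=\phi(x_i;b_j)$ and $f_a(x)=\sum_ja_j\phi(x;b_j)$. We use the time normalization of Ma, Wu and E:
$$
\dot a(t)=-\frac1{mn}\Phi^T(\Phi a(t)-\mathbf y),\qquad a(0)=0 .
$$
The limit $a(\infty)$ is the minimum-norm least squares solution. With $f^*(x)=\mathbb E[y\mid x]$, the test and training errors are
$$
R(t)=\|f_{a(t)}-f^*\|^2,\qquad \hat R(t)=\tfrac1n|\Phi a(t)-\mathbf y|^2 .
$$
Here $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the $L^2$ norm of a function of $x$ or the operator norm of a matrix. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $X\simeq Y$ if $X/Y\to1$ in probability. Constants $C$ may change from line to line.

Let $k(x,x')=\mathbb E_b\,\phi(x;b)\phi(x';b)$, with integral operator $\mathcal K$. Define
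$$
K_{ij}=k(x_i,x_j),\qquad \Sigma_{ij}=\mathbb E_x\,\phi(x;b_i)\phi(x;b_j),\qquad G=\frac{\Phi\Phi^T}{mn},
$$
$$
\ell=m-n,\qquad \kappa=\frac{\operatorname{tr}K^{-1}}n,\qquad \mathcal E=\frac{\mathbf y^TK^{-1}\mathbf y}{\operatorname{tr}K^{-1}},\qquad T=\kappa mn^2 .
$$
Let $\omega_1\le\omega_2\le\cdots$ be the $\min(m,n)$ largest eigenvalues of $TG$. Summing over all eigenpairs $(\lambda_i,u_i)$ of $G$, set
$$
\nu=\frac1{\mathcal E}\sum_{i=1}^n(u_i^T\mathbf y)^2\delta_{T\lambda_i},\qquad F(z)=\int\frac{\nu(d\omega)}{\omega+z}\quad(z>0).
$$
For $\theta\in(0,\infty]$ let $\psi_\theta(\omega)=(1-e^{-\theta\omega})^2/\omega$, with $\psi_\theta(0)=0$. Solving the flow in the singular basis gives
$$
|a(t)|^2=n\kappa\mathcal E\int\psi_{t/T}\,d\nu,\qquad \hat R(t)=\frac{\mathcal E}n\int e^{-2\omega t/T}\nu(d\omega).\tag{1}
$$

Two limiting objects will describe $\nu$. Write $\ell_\pm=\max(\pm\ell,0)$. The first object is the measure
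$$
\nu_\ell=\ell_-\delta_0+\frac{\sqrt{4\omega-\ell^2}}{2\pi\omega}\mathbf 1_{\{\omega>\ell^2/4\}}d\omega,\qquad F_\ell(z):=\int\frac{d\nu_\ell}{\omega+z}=\frac{\sqrt{\ell^2+4z}-\ell}{2z},
$$
defined for real $\ell$.

The second is the hard edge process $0<\Lambda_1<\Lambda_2<\cdots\uparrow\infty$ for a fixed integer $\ell$. If $W$ is an $N\times(N+|\ell|)$ standard Gaussian matrix, the smallest eigenvalues of $NWW^T$ converge jointly in law to $(\Lambda_i)$ (Ramírez and Rider, 2009, Theorem 1). Below, $g_1,g_2,\dots$ are independent standard Gaussians, independent of $(\Lambda_i)$.

## 4. Theoretical analysis

Fix $\varepsilon\in(0,1)$. Throughout, $n\to\infty$ with $|\ell|\le n^{1-\varepsilon}$, and the following two assumptions hold. The dimension $d$ and the law of $(x,y)$ may depend on $n$.

**Assumption 4.1.** For some fixed $c_0\in(0,1]$, one of the following holds.

- **(G)** $x\sim N(0,\Gamma)$ with $\operatorname{tr}\Gamma=1$ and $\|\Gamma\|\le n^{-c_0}$, $b\sim N(0,I_d)$, and $\phi(x;b)=\sigma(b^Tx)$. The function $\sigma$ is fixed and is not almost everywhere equal to a polynomial. It is $C^1$ outside a finite set, with $|\sigma|$ and $|\sigma'|$ bounded by a polynomial.
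- **(S)** $x$ and $b$ are uniform on $\mathbb S^{d-1}$ with $d\ge n^{c_0}$, and $\phi(x;b)$ is $\sqrt d\max(0,b^Tx)$ or $\mathbf 1_{\{b^Tx>0\}}$.

**Assumption 4.2.** $\mathbb Ey^2=1$, and $\sup_n\mathbb E|y|^p<\infty$ for every $p$.

Case (S) consists of the two synthetic models of Ma, Wu and E. The factor $\sqrt d$ only rescales $a$ and $t$.

We first record the facts about the Gram matrix that are proved in the appendix.

**Proposition 1.**

(i) *With probability tending to one, $\operatorname{tr}K\le Cn$ and $1/C\le\kappa\le C$. The difference between $\kappa$ and a deterministic sequence tends to zero in probability. For each $\alpha>0$, with probability tending to one, all $a\in\mathbb R^m$ satisfy*
$$
\big|\,\|f_a\|^2-|a|^2/\kappa\,\big|\le o(1)|a|^2+Cn^{\alpha-1}|\Phi a|^2.\tag{2}
$$

(ii) *If $s\to\infty$ and $|\ell|\le s\le n^{1-\varepsilon}$, then $F(xs^2)\simeq F_\ell(xs^2)$ for each fixed $x>0$. If $|\ell|\to\infty$, then $\omega_1\ge(1-o_P(1))\ell^2/4$.*

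(iii) *If $\ell$ is fixed, then $(\omega_i)_{i\ge1}$ and $(F(z))_{z>0}$ converge jointly, in finite-dimensional distributions, to $(\Lambda_i)_{i\ge1}$ and*
$$
\frac{\chi^2_{\ell_-}}z+\sum_i\frac{g_i^2}{\Lambda_i+z},
$$
*where the chi-square variable is independent of the rest. Moreover, $\sum_ig_i^2/\Lambda_i$ has the law of $1/\chi^2_{|\ell|+1}$.*

The next lemma converts the parameter norm into the test error. Its error term is measured against $\mathcal E$. This matters for noiseless labels, where $\mathcal E$ can be as small as $1/n$.

**Lemma 2.** *For each $\alpha>0$, uniformly in $t\in[n,\infty]$,*
$$
\sqrt{R(t)}=(1+o_P(1))\,|a(t)|/\sqrt\kappa+O_P(n^\alpha\sqrt{\mathcal E}).
$$

**Proof.** Put $\bar r=(I+n\mathcal K)^{-1}f^*$, $h=n\mathcal K\bar r$ and $r=y-h(x)$. Then $\mathbb E[r\mid x]=\bar r$, and
$$
\mathcal A:=\mathbb E(y-f^*)^2+\langle f^*,\bar r\rangle=\mathbb E[ry]=\mathbb Er^2+n\langle\bar r,\mathcal K\bar r\rangle .
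$$
Since $\|\mathcal K\|\le C$, we have $\mathcal A\ge1/(Cn)$.

Outside events of probability smaller than any power of $1/n$, we have $k(x,x)\le C$, $\|\phi(\cdot;b)\|\le C$ and $|y|\le n^{\alpha/8}$. Every moment of the variables below is bounded by a power of $n$. These exceptional events therefore contribute $o(\mathcal A)$ to the expectations that follow.

*First, $\mathcal A=O_P(n^\alpha\mathcal E)$.* With probability tending to one, $\mathbf y^TK^{-1}\mathbf y\ge|\mathbf y|^2/\operatorname{tr}K\ge1/C$. This proves the claim if $n\mathcal A\le n^{\alpha/2}$.

Otherwise, let $\mathbf r$ be the vector of sample values of $r$. Then $\mathbf r^T\mathbf y$ has mean $n\mathcal A$ and variance at most $2n^{1+\alpha/4}\mathcal A=o((n\mathcal A)^2)$. Also
$$
\mathbb E\,\mathbf r^TK\mathbf r\le n^2\langle\bar r,\mathcal K\bar r\rangle+n\,\mathbb E[r^2k(x,x)]\le Cn\mathcal A .
$$
The claim follows from $\mathbf y^TK^{-1}\mathbf y\ge(\mathbf r^T\mathbf y)^2/\mathbf r^TK\mathbf r$.

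*Next, we construct a comparison vector.* Let $w(b)=n\langle\bar r,\phi(\cdot;b)\rangle$ and $a_j^*=w(b_j)/m$. Then $\mathbb Ew^2=n^2\langle\bar r,\mathcal K\bar r\rangle\le n\mathcal A$. The function $f_{a^*}$ is an average of $m$ independent functions with mean $h$. Hence
$$
\mathbb E|a^*|^2\le C\mathcal A,\qquad \mathbb E\|f_{a^*}-h\|^2\le\tfrac1m\mathbb E\big[w^2\|\phi(\cdot;b)\|^2\big]\le C\mathcal A .
$$
Since $a^*$ is independent of the training set, $\|f_{a^*}-f^*\|^2$ and $|\Phi a^*-\mathbf y|^2/n$ are both $O_P(\mathcal A)$. For $t\ge n$,
$$
|\Phi a(t)-\mathbf y|^2\le\mathbf y^T(I+nG)^{-1}\mathbf y=\min_a\{|\Phi a-\mathbf y|^2+m|a|^2\}=O_P(n\mathcal A).
$$
Applying (2) to $a(t)-a^*$ now gives
$$
\|f_{a(t)}-f_{a^*}\|=(1+o_P(1))|a(t)-a^*|/\sqrt\kappa+O_P(n^{\alpha/2}\sqrt{\mathcal A}).
$$
The triangle inequality and the first step complete the proof. ∎

We can now state the main result.

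**Theorem 3.**

(a) *Let $t=t_n\in[n^{1+\varepsilon},\infty]$. If $t/n^3\to0$ or $|\ell|\to\infty$, then*
$$
R(t)\simeq n\mathcal E\int_{\ell^2/4}^\infty\big(1-e^{-\omega t/T}\big)^2\,\frac{\sqrt{4\omega-\ell^2}}{2\pi\omega^2}\,d\omega .
$$

(b) *If $\ell$ is fixed, then, in finite-dimensional distributions over $\theta\in(0,\infty]$,*
$$
\frac{R(\theta T)}{n\mathcal E}\ \Longrightarrow\ \sum_{i\ge1}g_i^2\,\frac{(1-e^{-\theta\Lambda_i})^2}{\Lambda_i}.
$$

**Proof.** Let $\mathcal C$ be the space of continuous $\psi$ on $[0,\infty)$ for which $(1+\omega)\psi(\omega)$ has a finite limit at infinity. Give it the norm $\|\psi\|_{\mathcal C}=\sup(1+\omega)|\psi(\omega)|$.

The functions $(\omega+x)^{-1}$, $x>0$, span a dense subspace. Indeed, their divided differences in $x$ approximate every $(1+\omega)^{-j}$, $j\ge1$, and the Weierstrass theorem applies in the variable $1/(1+\omega)$. Also $\int|\psi|\,d\nu\le\|\psi\|_{\mathcal C}F(1)$. Thus convergence of Stieltjes transforms, in probability or jointly in law, implies the same convergence for integrals of functions in $\mathcal C$. The map $\theta\mapsto\psi_\theta$ is continuous from $(0,\infty)$ to $\mathcal C$.

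(a) Put $s=\max\{|\ell|,(n^3/t)^{1/2}\}$, so that $s\to\infty$ and $s\le n^{1-\varepsilon/2}$. Passing to a subsequence, we may assume that $\ell/s\to\ell_0$ and that $\theta:=s^2t/T\to\theta_0\in(0,\infty]$ in probability.

Let $\tilde\nu$ be $1/s$ times the image of $\nu$ under $\omega\mapsto\omega/s^2$. By Proposition 1(ii), with $\varepsilon/2$ in place of $\varepsilon$, its transform $sF(xs^2)$ tends to $F_{\ell_0}(x)$. If $\theta_0<\infty$, it follows that
$$
s\int\psi_{t/T}\,d\nu=\int\psi_\theta\,d\tilde\nu\ \longrightarrow\ \int\psi_{\theta_0}\,d\nu_{\ell_0}\in(0,\infty).\tag{3}
$$

If $\theta_0=\infty$, then eventually $s=|\ell|$. By Proposition 1(ii), $\tilde\nu$ has no mass in $(0,1/5)$ with probability tending to one. We may therefore replace $\psi_\theta$ on $[0,1/5]$ by its linear interpolant. The modified functions converge in $\mathcal C$, so (3) still holds.

The same limit holds with $\nu_\ell$ in place of $\nu$. By (1),
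$$
|a(t)|^2/\kappa\simeq n\mathcal E\int\psi_{t/T}\,d\nu_\ell,
$$
and this is of order $n\mathcal E/s\ge n^{\varepsilon/2}\mathcal E$. Apply Lemma 2 with $\alpha<\varepsilon/4$.

(b) Proposition 1(iii) gives $\int\psi_\theta\,d\nu\Rightarrow\sum_ig_i^2\psi_\theta(\Lambda_i)$ jointly for finitely many finite $\theta$. To include $\theta=\infty$, use
$$
(1-e^{-\theta\omega_1})^2\int\psi_\infty\,d\nu\le\int\psi_\theta\,d\nu\le\int\psi_\infty\,d\nu
$$
and $\omega_1\Rightarrow\Lambda_1>0$, and let $\theta\to\infty$. Now apply (1) and Lemma 2 with $\alpha<1/2$. ∎

**Corollary 4.**

(i) *If $n^{1+\varepsilon}\le t=o(n^3/(1+\ell^2))$, then, with $\tau=t/\operatorname{tr}K^{-1}$,*
$$
R(t)\simeq\frac{4-2\sqrt2}{\sqrt\pi}\,\mathcal E\sqrt\tau,\qquad \hat R(t)\simeq\frac{\mathcal E}{\sqrt{2\pi\tau}} .
$$

(ii) *If $\ell$ is fixed, then $R(\infty)/(n\mathcal E)\Rightarrow1/\chi^2_{|\ell|+1}$. If $|\ell|\to\infty$, then $R(\infty)\simeq n\mathcal E/|\ell|$.*

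(iii) *If $|\ell|\to\infty$, the smallest nonzero eigenvalue of $G$ satisfies*
$$
\lambda_{\min}\simeq(1-\sqrt\gamma)^2/\operatorname{tr}K^{-1}.
$$
*If $m=n$, then $\mathbb P(T\lambda_{\min}>x)\to e^{-x/2-\sqrt x}$ for $x\ge0$.*

**Proof.** In (i) we have $\ell_0=0$ and $\nu_0(d\omega)=d\omega/(\pi\sqrt\omega)$. Use
$$
(1-e^{-u})^2=2(1-e^{-u})-(1-e^{-2u}),\qquad \int_0^\infty(1-e^{-\theta\omega})\omega^{-3/2}d\omega=2\sqrt{\pi\theta}.
$$
For $\hat R$, repeat the argument for (3) with the function $e^{-2\theta\omega}$.

Part (ii) follows from Theorem 3, Proposition 1(iii) and $F_{|\ell|}(0+)=1/|\ell|$.

For (iii), take $s=|\ell|$. The limit of $\tilde\nu$ charges every interval $(1/4,1/4+\delta)$, so $\omega_1\le(1+o_P(1))\ell^2/4$. Proposition 1(ii) gives the matching lower bound. The last formula is the law of $\Lambda_1$ for $\ell=0$ (Edelman, 1988). ∎

**Remark.** Ma, Wu and E consider noiseless labels given by the top eigenfunction of $\mathcal K$. Under spectral assumptions, they keep the squared error of order at most $n^{-1/2}$ up to $t\asymp n^{1/4}$. In case (S) this target has bounded RKHS norm, so $\mathbf y^TK^{-1}\mathbf y\asymp1$ and $\mathcal E\asymp1/n$. At $m=n$, Corollary 4 then gives $R(t)\asymp\sqrt{t/n^3}$. The rising error reaches $n^{-1/2}$ at $t\asymp n^2$ and reaches order one at $t\asymp n^3$.

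**Remark.** In the range of Corollary 4(i), the product of test and training error is conserved to leading order:
$$
R(t)\hat R(t)\simeq\frac{2(\sqrt2-1)}\pi\,\mathcal E^2 .
$$
Halving the training error there doubles the test error and takes four times as long.

## 5. Discussions

Ma, Wu and E closed with three questions. The first concerned the size of the smallest eigenvalue. Corollary 4(iii) proves their Marchenko–Pastur prediction for $1\ll|m-n|\le n^{1-\varepsilon}$ and identifies $c_{n,d}=1/\operatorname{tr}K^{-1}$. For bounded $m-n$, the eigenvalue is instead random and of order $n^{-3}$.

The second was why the Gram matrix becomes nearly singular at $\gamma=1$. Compression gives an explanation. Each deleted column removes one feature and one dimension of the data space, so $m-n$ is preserved while the matrix shrinks and becomes Gaussian. At $\gamma=1$ the process ends at a square Gaussian matrix, whose smallest eigenvalues lie at the hard edge.

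The third concerned networks in which both layers are trained, and we do not settle it. Our results also do not cover a fixed input dimension with $n\to\infty$. In that limit the samples are no longer nearly orthogonal, and the proof of Lemma 5 does not apply.

## Appendix A. Spectrum of the Gram matrix

Call a random vector $\xi$ in an $N$-dimensional Euclidean space **regular**, with constants $(C_p)$, if $\mathbb E\xi\xi^T=I$ and
$$
\|u^T\xi\|_p\le C_p|u|,\qquad \|\xi^TA\xi-\operatorname{tr}A\|_p\le C_p\big(\|\xi^TA\xi-\operatorname{tr}A\|_2+\|A\|_F\big)
$$
for all $p\ge2$, all vectors $u$ and all symmetric $A$. Orthogonal projection onto a subspace preserves regularity and its constants. For $0<c\le1/2$, call $\xi$ **$c$-regular** if in addition
$$
\operatorname{Var}(\xi^TA\xi)\le N^{1-c}\|A\|_F^2 .
$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C_DN^{-D}$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^\tau Y$ w.o.p. for every $\tau>0$. By Markov's inequality, a $c$-regular vector satisfies
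$$
u^T\xi\prec|u|,\qquad \xi^TA\xi-\operatorname{tr}A\prec N^{(1-c)/2}\|A\|_F,\qquad \xi^TA\xi\prec\operatorname{tr}A\ \text{ if }A\succeq0 .\tag{4}
$$
All estimates are uniform given the constants. They can therefore be applied conditionally, and to polynomially many events at once.

### A.1 Regularity of the features

**Lemma 5.** *With probability tending to one over the inputs, $K\succeq I/C$, $\operatorname{tr}K\le Cn$, and the vector $\xi=K^{-1/2}(\phi(x_i;b))_{i\le n}$ is $c$-regular as a function of $b$, with $c=c_0/50$. The same holds with inputs and weights exchanged and $\Sigma$ in place of $K$.*

**Proof.** Start with case (G). With probability tending to one, the feature vector has coordinates $\varphi_i=\sigma(\rho_ie_i^Tg)$, where $g$ is standard Gaussian, $\rho_i\in[1/2,2]$, and the $e_i$ are unit vectors with
$$
|e_i^Te_j|\le\mu:=n^{-c_0/3}\qquad(i\ne j).
$$
The exchanged problem has the same form, because $\Gamma^{1/2}b\sim N(0,\Gamma)$. We use Gaussian hypercontractivity: $\|U\|_p\le(p-1)^{r/2}\|U\|_2$ for polynomials $U(g)$ of degree at most $r$.

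*Decorrelation of high degrees.* For a function $f$ of one Gaussian variable, let $f^{>k}$ be its Hermite part of degree above $k$. Let $U$ have degree at most $r<k$. Let $Y$ be a function of boundedly many of the $e_j^Tg$ with $j\ne i$. We claim that
$$
\big|\mathbb E[f^{>k}(e_i^Tg)\,UY]\big|\le C\mu^{k-r}\|f\|_2\|UY\|_2.\tag{5}
$$
Write $e_i^Tg=\rho X+\sqrt{1-\rho^2}X'$ with $X,X'$ standard Gaussian. Here $X$ is in the span of those $e_j^Tg$, $X'$ is independent of them, and $0\le\rho\le C\mu$. The product $UY$ has degree at most $r$ in $X'$. By the Hermite addition formula, the component of the normalized Hermite polynomial of order $l>k$ that has degree at most $r$ in $X'$ has squared norm
$$
\mathbb P\{\operatorname{Bin}(l,1-\rho^2)\le r\}\le2^k\rho^{2(k-r)} .
$$
These components are orthogonal for different $l$, which proves (5).

The matrix $K$ dominates the Gram matrix of the parts of degree above $k$ of the $\varphi_i$. The diagonal of that matrix is bounded below, since $\sigma$ is not a polynomial and $\rho_i$ ranges over a compact set. Its off-diagonal entries are $O(\mu^k)$. A large fixed $k$ therefore gives $K\succeq I/C$. The trace bound is immediate.

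*Moment bounds.* Fix an even $p$ and a degree $r$. Let the functions $f_i$ have uniformly bounded Gaussian moments of each order, and let the $U_i$ have degree at most $r$. For $k$ large enough,
$$
\Big\|\sum_iU_if_i^{>k}(e_i^Tg)\Big\|_p\le C\Big(\sum_i\|U_i\|_2^2\Big)^{1/2},\qquad \Big\|\sum_{i\ne j}A_{ij}f_i^{>k}(e_i^Tg)f_j^{>k}(e_j^Tg)\Big\|_p\le C\|A\|_F.\tag{6}
$$
To see this, expand the $p$-th power. By (5), the terms in which some index occurs exactly once total at most $Cn^p\mu^{k-pr}$ times the $p$-th power of the right side. This is negligible for large $k$.

By Hölder's inequality and hypercontractivity, each remaining term is at most $C\prod\|U_i\|_2$ or $C\prod|A_{ij}|$. Group these terms by their pattern of equal indices. Every summation index occurs in at least two factors, so repeated use of Cauchy–Schwarz gives (6).

Now $u^T\xi=(K^{-1/2}u)^T\varphi$. By (6), this is a polynomial of bounded degree plus a remainder with $L^p$ norm at most $C|u|$.

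For a quadratic form, put $A'=K^{-1/2}AK^{-1/2}$. Then $\|A'\|_F^2$ and $\operatorname{tr}(A'KA')$ are at most $C\|A\|_F^2$. Split $\varphi=l+h$ at a degree $k$ for which the second bound in (6) holds:
$$
\xi^TA\xi=l^TA'l+2\sum_i(A'l)_ih_i+\sum_iA'_{ii}h_i^2+\sum_{i\ne j}A'_{ij}h_ih_j .
$$
The first term is a polynomial, and the last is $O(\|A\|_F)$ in $L^p$. To the two middle terms apply the first bound in (6) with a larger cutoff, noting that $\sum_i\|(A'l)_i\|_2^2\le\operatorname{tr}(A'KA')$. This gives
$$
\xi^TA\xi-\operatorname{tr}A=U+V,\qquad \deg U\le C,\qquad\|V\|_p\le C\|A\|_F.\tag{7}
$$
Any such decomposition satisfies $\|U+V\|_p\le C(\|U+V\|_2+\|V\|_p)$. Hence $\xi$ is regular.

*Variance bound.* Truncate $\sigma$ far from the origin and interpolate across its jumps. For large $L$ this gives an $L$-Lipschitz function $\sigma_L$ with $\|\sigma(\rho\,\cdot)-\sigma_L(\rho\,\cdot)\|_4\le CL^{-1/4}$ for $\rho\in[1/2,2]$. Replacing $\sigma$ by $\sigma_L$ changes $\varphi^TA'\varphi$ by at most $CnL^{-1/4}\|A\|$ in $L^2$.

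The Gram matrix of the $e_i$ has norm at most $2n\mu$. By the Gaussian Poincaré inequality, the modified form has standard deviation at most $CLn\sqrt\mu\,\|A\|$. Taking $L=\mu^{-1/4}$ gives
$$
\operatorname{Var}(\xi^TA\xi)^{1/2}\le Cr\|A\|,\qquad r=\lceil n\mu^{1/16}\rceil .
$$
Split off the $r$ eigenvalues of $A$ of largest modulus. By the $L^4$ bound on linear forms, they contribute at most $C\sqrt r\|A\|_F$ to the standard deviation. The rest of $A$ has norm at most $\|A\|_F/\sqrt r$. So $\operatorname{Var}(\xi^TA\xi)\le Cr\|A\|_F^2\le n^{1-c}\|A\|_F^2$.

*Case (S).* Write $b=g/|g|$ and $e_i=x_i$. The step features are exactly of the form just treated.

For ReLU, the Gaussian feature vector is $\varrho$ times the spherical one, where $\varrho=|g|/\sqrt d$ is independent of $b$ and $\mathbb E\varrho^2=1$. The two vectors have the same $K$. The bound on linear forms and the variance bound pass to the spherical vector $\xi$ by Jensen's inequality. Since $\varrho^2$ is a polynomial, $\varrho^2(\xi^TA\xi-\operatorname{tr}A)$ has a decomposition as in (7). The remaining bound follows from independence, $\|\varrho^2\|_p\ge1$ and $\|\varrho^2\|_2\le\sqrt3$. ∎

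### A.2 A lower bound for small eigenvalues

In Sections A.2 and A.3, $Z$ is an $N\times M$ matrix, $M\le2N$, whose columns $\xi_j$ are independent copies of a $c$-regular vector. Put $\delta=N^{-c/4}$.

**Lemma 6.** *Let $A$ be a deterministic symmetric matrix, $\beta_0<\lambda_{\min}(A)$ and $\Psi\ge\operatorname{tr}(A-\beta_0)^{-1}$. Then w.o.p.*
$$
\lambda_{\min}(A+ZZ^T)\ge\beta_0+\frac M{1+\Psi}-\frac{N^{1-c/5}}\Psi .
$$

**Proof.** Add the columns one at a time, and call the current matrix $A_j$. We maintain a barrier $\beta<\lambda_{\min}(A_j)$, starting at $\beta_0$, so that the trace of $Q=(A_j-\beta)^{-1}$ never increases.

Let $\rho=\delta^2N/\Psi$. Before adding a column, lower $\beta$ by $\rho$ repeatedly, for as long as doing so reduces $\operatorname{tr}Q$ by more than $\delta\Psi$. This happens at most $1/\delta$ times in the whole process, so its total cost is at most $\delta N/\Psi$.

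After this adjustment, $Q=Q_1+Q_2$, where $Q_1=(A_j-\beta+\rho)^{-1}$, $Q_2\succeq0$ and $\operatorname{tr}Q_2\le\delta\Psi$. We have $\|Q_1\|_F^2\le\Psi/\rho$ and $\|Q\|\le1/\rho+\delta\Psi\le2\delta\Psi$. By (4), the next column $\xi$ satisfies $\xi^TQ\xi\le\Psi+O_\prec(\delta\Psi)$.

Put $w=\xi^TQ^2\xi/\operatorname{tr}Q^2$. Adding $\xi\xi^T$ reduces the trace by $w\operatorname{tr}Q^2/(1+\xi^TQ\xi)$. Raising $\beta$ afterwards by $\tau<1/\|Q\|$ increases the trace by at most $\tau\operatorname{tr}Q^2/(1-\tau\|Q\|)$. We may therefore take
$$
\tau=\frac w{1+\xi^TQ\xi+w\|Q\|}\ge\frac{w\,(1-O_\prec(\delta))}{1+\Psi}.
$$
Given the past, $w$ has mean $1$ and bounded moments. By Burkholder's inequality, its $M$ values sum to $M+O_\prec(\sqrt N)$. Adding the gains and subtracting the cost proves the lemma. ∎

**Corollary 7.** *Let $0<\alpha\le c/5$ and $M\ge N-N^{1-\alpha}$. Let $A$ be deterministic and symmetric, with $\|A\|\le C$. Then w.o.p. all $w\in\mathbb R^N$ satisfy*
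$$
\Big|w^TAw-\frac{\operatorname{tr}A}N|w|^2\Big|\le C\big(N^{-\alpha/3}|w|^2+N^{\alpha-1}|Z^Tw|^2\big).
$$

**Proof.** We may assume $\operatorname{tr}A=0$ and $\|A\|\le1$. With $u=N^{\alpha/3}$, we have $\operatorname{tr}(u\pm A)^{-1}\le N/u+2N/u^3$. Apply Lemma 6 to $\pm(N/u^3)A$, with $\beta_0=-N/u^2$ and $\Psi=u^2+2$. The result is
$$
\pm(N/u^3)A+ZZ^T\succeq-C(N/u^4)I .
$$
Divide by $N/u^3$. ∎

**Proof of Proposition 1(i).** Lemma 5 gives the trace bound and $n/\operatorname{tr}K\le\kappa\le C$.

Consider $\sum_i\max(\lambda_i(K),1/C)^{-1}$, which equals $n\kappa$ with probability tending to one. By interlacing, deleting one input changes this sum by $O(1)$. By the Efron–Stein inequality its variance is $O(n)$. Its mean changes by $O(|\ell|)$ if $m$ inputs are used instead of $n$. The matrix $\Sigma$ has the law of the kernel matrix of $m$ inputs. Hence $\kappa$ concentrates, and
$$
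\kappa':=\tfrac1m\operatorname{tr}\Sigma^{-1}\simeq\kappa.\tag{8}
$$

It suffices to prove (2) for small $\alpha$. Condition on the weights. Apply Corollary 7 with $Z=\Sigma^{-1/2}\Phi^T$, $A=\Sigma^{-1}$ and $w=\Sigma^{1/2}a$. Since $|w|=\|f_a\|$, we obtain
$$
\big|\,|a|^2-\kappa'\|f_a\|^2\big|\le C\big(n^{-\alpha/3}\|f_a\|^2+n^{\alpha-1}|\Phi a|^2\big).
$$
Together with (8), this gives (2). ∎

### A.3 One compression step

Let $Y$ be a matrix with $N$ rows and $N+\ell$ columns, and let $y\in\mathbb R^N$. Define $\omega_i(Y)$ as the $(\ell_++i)$-th smallest eigenvalue of $NY^TY$, and put
$$
F_{Y,y}(z)=y^T(YY^T+z/N)^{-1}y=\min_v\Big\{|v|^2+\frac Nz|Yv-y|^2\Big\}.\tag{9}
$$
In both definitions, $N$ is the number of rows of the matrix in question.

Assume that $M=N+\ell$ and
$$
0<\eta\le c/20,\qquad|\ell|\le N^{1-3\eta},\qquad N^{1-\eta}\le S\le N^{1-\eta/3}.\tag{10}
$$
Write $Z=(Z_{\rm I},Z_{\rm II})$, where $Z_{\rm I}$ has $N-S$ columns, and split $v=(v_{\rm I},v_{\rm II})$ accordingly.

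Start with $P_N=I$. Obtain $P_{s-1}$ from $P_s$ by removing the direction of $P_s\xi_{N-s+1}$ from its range. If that vector is zero, remove any direction of the range. Put $P=P_S$. For a deterministic unit vector $e$, the compressed problem is
$$
Z^\flat=PZ_{\rm II},\qquad e^\flat=Pe/|Pe|,
$$
regarded in the $S$-dimensional range of $P$. If $Pe=0$, choose $e^\flat$ arbitrarily. Given $Z_{\rm I}$, the $S+\ell$ columns of $Z^\flat$ are independent copies of a regular vector $\xi^\flat$.

For a fresh column $\xi$ and $S\le s\le N$, put $\zeta=P_s\xi$ and $h=|\zeta|^2/s-1$. By $c$-regularity and (10),
$$
\|h\|_2\le\delta,\qquad |h|\le\delta\ \text{ w.o.p.}\tag{11}
$$
In particular, w.o.p. $\ker P$ is the range of $Z_{\rm I}$.

**Lemma 8.** *Assume (10). Let $H\succ0$ be deterministic, with $\|H^{-1}\|\le C$ and $\operatorname{tr}H^{-2}=N$. Then w.o.p., for all $0<z\le N^{2-4\eta}$ and $i\le S/2$,*
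$$
F_{HZ,He}(z)=(1+O(N^{-\eta/9}))\,F_{Z^\flat,e^\flat}(z),
$$
$$
\min\{\omega_i(HZ),z\}=(1+O(N^{-\eta/9}))\min\{\omega_i(Z^\flat),z\}.
$$

**Proof.** Let $\Pi$ be the projection onto $e^\perp$, and put $[v]^2=|v|^2+N^{4\eta-1}|\Pi Zv|^2$.

*Step 1: slow modes are spread out.* We show that $v_j^2\prec N^{-2\eta}[v]^2$, simultaneously for all $v$ and $j$.

Fix $j$ and let $k=\lceil N^{1-2\eta}\rceil$. Choose $\lfloor(M-1)/k\rfloor$ disjoint sets $J$ of $k$ indices, none containing $j$. For each $J$, let $u$ be the projection of $\xi_j$ onto the orthogonal complement of $e$ and of all columns outside $J\cup\{j\}$. That complement has dimension at least $k-\ell\ge k/2$. By (4), $|u|^2\ge k/4$ w.o.p., and $u^T\xi_i\prec|u|$ for $i\in J$. The identity
$$
u^T\Pi Zv=|u|^2v_j+\sum_{i\in J}(u^T\xi_i)v_i
$$
gives $|v_j|\prec|\Pi Zv|/\sqrt k+|v_J|$. For every $v$, one of the sets has $|v_J|^2\le C(k/N)|v|^2$. The claim follows.

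*Step 2: the retained coordinates measure the norm.* Let $B\preceq I$ be the inverse of the matrix of the form $[\cdot]^2$. Step 1 says that $B_{jj}\prec N^{-2\eta}$. With $E_{jj}$ the diagonal matrix units, consider
$$
X_j=MB^{1/2}E_{jj}B^{1/2}-B .
$$
These matrices average to zero. Their norms, and the norm of the average of their squares, are at most $L=1+M\max_jB_{jj}\prec N^{1-2\eta}$.

By exchangeability, we may take the retained indices to be a uniformly random set of size $S+\ell$, independent of $Z$. We use the matrix Bernstein inequality for sampling without replacement (Gross and Nesme, 2010). For $\tau\le1$, it says that the sample average of the $X_j$ has norm above $\tau$ with probability at most $2M\exp(-(S+\ell)\tau^2/(4L))$.

Take $\tau=N^{-\eta/3}$, and note that $M/(S+\ell)=(1+O(N^{-2\eta}))N/S$. Then w.o.p.
$$
\Big|\frac NS|v_{\rm II}|^2-|v|^2\Big|\le CN^{-\eta/3}[v]^2\qquad\text{for all }v.\tag{12}
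$$

*Step 3: the covariance disappears.* For $p$ in the range of $P$,
$$
\min\{|Hx|^2:Px=p\}=p^T(PH^{-2}P)^{-1}p,
$$
where the inverse is taken on that range. Apply Corollary 7 to $Z_{\rm I}$, with $A=H^{-2}$ and $\alpha=\eta/3$. It gives $\|PH^{-2}P-P\|\le CN^{-\eta/9}$. Thus, for $\iota\in\{0,1\}$,
$$
\min_{v_{\rm I}}|H(Zv-\iota e)|^2=(1+O(N^{-\eta/9}))\,|Z^\flat v_{\rm II}-\iota Pe|^2.\tag{13}
$$

*Step 4: the length of the projected label vector.* Let $u=P_se/|P_se|$, and let $\xi$ be the next column. By (11),
$$
\log\frac{|P_{s-1}e|^2}{|P_se|^2}=-\frac{(u^T\xi)^2}s+O_\prec(\delta/s).
$$
The martingale $\sum_s((u^T\xi)^2-1)/s$ is $O_\prec(S^{-1/2})$ by Burkholder's inequality. Hence
$$
|Pe|^2=(1+O_\prec(\delta))\,S/N.\tag{14}
$$

*Step 5: comparison.* We have $|\Pi Zv|\le C|H(Zv-\iota e)|$. For $z\le N^{2-4\eta}$, the form $[v]^2$ is therefore at most $C$ times the objective in (9) for $(HZ,He)$. By (12) and (13), up to a factor $1+O(N^{-\eta/9})$, the value $F_{HZ,He}(z)$ equals
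$$
\min_{v_{\rm II}}\Big\{\frac NS|v_{\rm II}|^2+\frac Nz|Z^\flat v_{\rm II}-Pe|^2\Big\}=\frac NS|Pe|^2\,F_{Z^\flat,e^\flat}(z).
$$
Now (14) gives the first assertion.

For the second, compare the Rayleigh quotients $N|HZv|^2/|v|^2$ and $S|Z^\flat v_{\rm II}|^2/|v_{\rm II}|^2$. On a subspace where the first is at most $N^{2-4\eta}$, we have $[v]\le C|v|$. By (12), the map $v\mapsto v_{\rm II}$ is injective there. By (12) and (13), it increases the quotient by a factor of at most $1+O(N^{-\eta/9})$.

Conversely, take a subspace where the second quotient is at most $N^{2-4\eta}$. Extend $v_{\rm II}$ linearly by the minimizer in (13) with $\iota=0$. Then $[v]^2\le|v|^2+C(N/S)|v_{\rm II}|^2$. So (12) gives $|v|^2\ge(1-CN^{-\eta/3})(N/S)|v_{\rm II}|^2$, and the quotient again increases by a factor of at most $1+O(N^{-\eta/9})$. The min–max principle finishes the proof. ∎

### A.4 Repeated compression

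For a regular vector $\zeta$ in dimension $s$, define
$$
D_q=\mathbb E\zeta^{\otimes q}-\mathbb Eg^{\otimes q},\qquad \Delta_q(\zeta)=\|D_q\|_F^2/s^{q/2},
$$
where $g$ is standard Gaussian in the same space. If $\zeta'$ is an independent copy, then $\mathbb E|\zeta^T\zeta'|^q\le Cs^{q/2}$. Hence $\Delta_q\le C$. Moreover,
$$
\operatorname{Var}(\zeta^TA\zeta)=2\|A\|_F^2+\langle D_4,A\otimes A\rangle\le(2+s\sqrt{\Delta_4})\|A\|_F^2.\tag{15}
$$

**Lemma 9.** *In the setting of (10), for each $q$ and with constants depending on $q$,*
$$
\mathbb E\Delta_q(\xi^\flat)\le(1+CN^{-c/5})\Delta_q(\xi),\qquad \mathbb E\Delta_q(\xi^\flat)\le C(S/N)^{1/2}.
$$

**Proof.** Write $D_q(s)$ and $\Delta_q(s)$ for these quantities for $\zeta=P_s\xi$. Condition on $P_s$, and put $D=D_q(s)$. The removed direction $v$ is distributed as $\zeta/|\zeta|$, and $D_q(s-1)=(I-vv^T)^{\otimes q}D$. Bonferroni's inequality for commuting projections gives
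$$
\|D_q(s-1)\|_F^2\le\|D\|_F^2-q\|D[v]\|_F^2+\tbinom q2\|D[v,v]\|_F^2,
$$
where brackets denote contraction.

Let $\operatorname{tr}D$ be the trace over two indices. Then
$$
\mathbb E\|D[\zeta]\|_F^2=\|D\|_F^2,\qquad \mathbb E\|D[\zeta,\zeta]\|_F^2\le\|\operatorname{tr}D\|_F^2+N^{1-c}\|D\|_F^2 .
$$
Use (11) to replace $|\zeta|^2$ by $s$. The exceptional event is negligible by Cauchy–Schwarz. Since $N^{1-c}\le\delta s$ and $\|\operatorname{tr}D\|_F^2\le s\|D\|_F^2$, we get
$$
\mathbb E\|D_q(s-1)\|_F^2\le\Big(1-\frac{q-C\delta}s\Big)\|D\|_F^2+\binom q2\frac{\|\operatorname{tr}D\|_F^2}{s^2}.\tag{16}
$$

*First bound.* Identify $D$ with the homogeneous polynomial $D[u,\dots,u]$. The quadratic form of the operator $|u|^2\nabla^2$ is then $q(q-1)\|\operatorname{tr}D\|_F^2$. On $|u|^{2j}$ times a harmonic polynomial, this operator has eigenvalue $2j(s+2q-2j-2)\le q(s+2q)$. Thus
$$
\tbinom q2\|\operatorname{tr}D\|_F^2\le\tfrac q2(s+2q)\|D\|_F^2 .
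$$
Substituting in (16) and dividing by $(s-1)^{q/2}$ gives $\mathbb E\Delta_q(s-1)\le(1+C\delta/s)\Delta_q(s)$. Multiply over $s$.

*Second bound.* For $q\ge3$,
$$
\operatorname{tr}D_q=sD_{q-2}+s\,\mathbb E[h\,\zeta^{\otimes(q-2)}]-(q-2)\,\mathbb Eg^{\otimes(q-2)}.
$$
By (11), $\|\mathbb E[h\,\zeta^{\otimes r}]\|_F^2=\mathbb E[hh'(\zeta^T\zeta')^r]\le C\delta^2s^{r/2}$. For large $N$, (16) therefore yields
$$
\mathbb E\Delta_q(s-1)\le\Big(1-\frac1s\Big)\mathbb E\Delta_q(s)+\frac Cs\big(\mathbb E\Delta_{q-2}(s)+\delta^2\big).
$$
We prove $\mathbb E\Delta_q(s)\le C(s/N)^{1/2}$ for $S\le s\le N$ by induction on $q$. It holds for $q=1,2$, because $\Delta_1\le s^{-1/2}$ and $\Delta_2=0$. Also $\delta^2\le(s/N)^{1/2}$. The inductive hypothesis gives
$$
\frac{\mathbb E\Delta_q(s-1)}{s-1}\le\frac{\mathbb E\Delta_q(s)}s+Cs^{-3/2}N^{-1/2}.
$$
Summing, and using $\Delta_q(N)\le C$, proves the claim. For bounded $N$, both assertions hold after enlarging $C$. ∎

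The second bound makes the columns nearly Gaussian after one step. The first ensures that later steps keep this gain.

**Proposition 10.** *Let $Z$ be an $n\times(n+\ell)$ matrix with i.i.d. $c$-regular columns, and let $H$ and $e$ be as in Lemma 8. There are $\eta>0$ and $S_0$ with the following property. Suppose that $S_0\le S\le n^{1-\varepsilon/2}$ and $|\ell|\le S^{1-3\eta}$. Then repeated compression gives an $S\times(S+\ell)$ matrix $Z^*$ and a unit vector $e^*$ such that:*

1. *Given the deleted columns, $e^*$ is fixed and the columns of $Z^*$ are independent copies of a vector $\xi^*$. As $n\to\infty$, this vector is $100\eta$-regular with probability tending to one, and $\Delta_q(\xi^*)\to0$ in probability for each $q$.*
2. *With probability at least $1-C/S-o(1)$, the comparisons of Lemma 8 hold between $(HZ,He)$ and $(Z^*,e^*)$ for all $z\le S^{2-4\eta}$, with relative error $O(S^{-\eta/9})$.*

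**Proof.** Put $\eta_0=\min(c,\varepsilon)/20$, $c_1=\eta_0/10$ and $\eta=c_1/100$. First compress from dimension $n$ to $N_1=\lceil n^{1-\eta_0}\rceil$, with parameter $\eta_0$. By Lemma 9, the new column $\xi^{(1)}$ satisfies $\mathbb E\Delta_q(\xi^{(1)})\le Cn^{-\eta_0/2}$.

Next choose $N_1>N_2>\dots>N_r=S$ with $N_i^{1-\eta}\le N_{i+1}\le N_i^{1-\eta/3}$. Such a sequence is obtained by cutting $[\log\log S,\log\log N_1]$ into equal pieces of length between $0.4\eta$ and $0.8\eta$, and rounding. We have $r=O(\log\log n)$ and $\sum_iN_i^{-\beta}\le C_\beta S^{-\beta}$ for each $\beta>0$. Compress along this sequence, now with $H=I$.

Let $\mathcal G_i$ be the event that $\Delta_4(\xi^{(j)})\le n^{-\eta_0/4}$ for $1\le j\le i$. On $\mathcal G_i$, (15) shows that $\xi^{(i)}$ is $c_1$-regular, provided $S_0$ is large. Lemmas 8 and 9 therefore apply conditionally to the next step. In particular,
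$$
\mathbb E[\Delta_q(\xi^{(i+1)})\mathbf 1_{\mathcal G_i}]\le Cn^{-\eta_0/2}\prod_j(1+CN_j^{-c_1/5})\le Cn^{-\eta_0/2}.
$$
Taking $q=4$ gives $\mathbb P(\mathcal G_r^c)\le Crn^{-\eta_0/4}\to0$, and assertion 1 follows. Summing the errors and failure probabilities of Lemma 8 gives assertion 2. ∎

### A.5 The smallest eigenvalues

It remains to prove Proposition 1(ii) and (iii). Condition on a training set with $\mathbf y\ne0$ for which Lemma 5 holds. All estimates below are uniform over such sets. Put
$$
Z=K^{-1/2}\Phi,\qquad H=(\kappa K)^{1/2},\qquad e=K^{-1/2}\mathbf y/|K^{-1/2}\mathbf y| .
$$
Then $\omega_i=\omega_i(HZ)$ and $F=F_{HZ,He}$, and Proposition 10 applies.

**Proof of Proposition 1(ii).** Compress to dimension $N=\lceil s^{1/(1-3\eta)}\rceil$. Since $xs^2\le N^{2-4\eta}$ for large $s$, it suffices to treat the compressed problem. We denote it again by $(Z,e)$. It has $M=N+\ell$ columns, which are $100\eta$-regular.

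Let $\lambda=xs^2/N\asymp N^{1-6\eta}$, $Q=(ZZ^T+\lambda)^{-1}$ and $\Psi=\mathbb E\operatorname{tr}Q$. Let $Q_j$ be the resolvent without column $j$. For a unit vector $u$,
$$
|\operatorname{tr}(Q_j-Q)|\le1/\lambda,\qquad 0\le u^T(Q_j-Q)u\le(u^TQ_j\xi_j)^2 .
$$
The Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}Q)\le M/\lambda^2$ and $\operatorname{Var}(u^TQu)\le CM/\lambda^4=o(N^{-2})$. Together with the variance bound for quadratic forms, the first of these gives
$$
\|\xi_j^TQ_j\xi_j-\Psi\|_2\le CN^{1-50\eta}/\lambda .
$$
Take expectations in the identity
$$
1=\lambda u^TQu+\sum_j\frac{(u^TQ_j\xi_j)(\xi_j^Tu)}{1+\xi_j^TQ_j\xi_j}.
$$
Replace each denominator by $1+\Psi$, integrate out $\xi_j$, and replace $Q_j$ by $Q$. The total error is $O(N^{2-50\eta}/\lambda^2)$, so
$$
\Big(\lambda+\frac M{1+\Psi}\Big)\mathbb E\,u^TQu=1+O(N^{-38\eta})
$$
uniformly in $u$. In particular, $\mathbb E\,e^TQe\ge1/(CN)$, and $e^TQe\simeq\Psi/N$.

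Summing over an orthonormal basis gives $\lambda\Psi+\ell-M/(1+\Psi)=o(s)$. The left side increases with $\Psi$. At $\Psi=Nf/s$, with $f$ in a compact subset of $(0,\infty)$, it equals $s(xf+\ell/s-1/f+o(1))$. The positive root of $xf+\ell/s-1/f$ is $sF_\ell(xs^2)$, which stays in such a compact set. Hence $F(xs^2)\simeq F_\ell(xs^2)$.

For the lower bound on $\omega_1$, suppose first that $\ell\to+\infty$, and take $s=\ell$. Apply Lemma 6 to the compressed matrix, with $A=0$, $\Psi=2N/\ell$ and $\beta_0=-N/\Psi$. Since $N^{1-20\eta}=o(\ell)$,
$$
\lambda_{\min}(ZZ^T)\ge\frac\ell\Psi-\frac M{\Psi^2}-\frac{N^{1-20\eta}}\Psi=(1-o(1))\frac{\ell^2}{4N}.
$$
Proposition 10 transfers this bound to $\omega_1$. If $\ell\to-\infty$, condition on the weights instead, apply the same argument to $\Phi^T$, and use (8). A general sequence splits into these two cases. ∎

**Proof of Proposition 1(iii).** First consider an $S\times(S+\ell)$ standard Gaussian matrix $W$ and a fixed unit vector $e$. By rotation invariance, the weights $S(u_i^Te)^2$ in $F_{W,e}$ are distributed as $Sg_i^2/\sum_{j\le S}g_j^2$, independently of the eigenvalues. Exactly $\ell_-$ of these weights sit at zero.

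Appending $k$ Gaussian columns changes $\operatorname{tr}(SWW^T+L)^{-1}$ by at most $k/L$. The formula for the mean of an inverse Wishart matrix then gives, for $L\ge1$ and $k=\lceil\sqrt L\rceil+|\ell|+2$,
$$
\mathbb EF_{W,e}(L)\le\frac kL+\frac1{k+\ell-1}\le\frac C{\sqrt L}.
$$
For every $z\ge0$, the eigenvalues above $L$ contribute at most $2F_{W,e}(L)$ to the transform at $z$. With this tail bound, the Ramírez–Rider theorem proves the claimed convergence for $W$ as $S\to\infty$.

The same bound gives $\sum_ig_i^2/\omega_i(W)\Rightarrow\sum_ig_i^2/\Lambda_i$. Up to a factor tending to one, the left side is distributed as a diagonal entry of the inverse of a Wishart matrix whose degrees of freedom exceed its dimension by $|\ell|$. That entry has the law of $1/\chi^2_{|\ell|+1}$.

Now apply Proposition 10 with $S$ fixed. Choose an orthonormal basis of the final space that depends only on the deleted columns and starts with $e^*$. In this basis, every conditional moment of $\xi^*$ converges in probability to the corresponding Gaussian moment. By the method of moments, $Z^*\Rightarrow W$ as $n\to\infty$.

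The quantities $\omega_i$ and $F(z)$ are continuous functions of the matrix. With probability $1-C/S-o(1)$, their values for $(HZ,He)$ and $(Z^*,e^*)$ agree up to a factor $1+O(S^{-\eta/9})$, once the eigenvalues are capped at $S^{2-4\eta}$. Letting first $n\to\infty$ and then $S\to\infty$ completes the proof. ∎
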